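\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}

\title{Kernel absolute summability is necessary for stability\\
when the state is finite-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system is BIBO stable exactly when its impulse response is absolutely
summable. The same test is applied to the kernels that define reproducing kernel
Hilbert spaces (RKHSs) of impulse responses, and to the Volterra kernels of
nonlinear systems. In both settings it is known to be only sufficient. This paper
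shows that the gap closes when there is a finite-dimensional state. For every
smooth, nonlinear and time-varying system with $r$ states, the absolute sum of the
Volterra kernel of degree $d$ is at most $\gamma_r^d$ times its peak response to
inputs of unit amplitude, where $\gamma_r$ depends on $r$ alone. Hence a
state-space kernel induces a stable RKHS if and only if it is absolutely summable,
and the same equivalence holds for finite-dimensional polynomial systems. It also
follows that systems with $r$ states have a positive Bohr radius, independent of
the number of input samples.
\end{abstract}

\section{Introduction}

Regularized system identification looks for an unknown impulse response in a
reproducing kernel Hilbert space (RKHS), whose positive semidefinite kernel $K$
carries the prior information on the system \cite{SS,Survey}. The most basic such
information is BIBO stability, and $K$ is called stable if its RKHS contains only
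absolutely summable sequences. The exact stability condition \cite{Carmeli}
involves all bounded test sequences. In practice one checks the simpler sufficient
condition $\sum_{i,j}|K_{ij}|<\infty$ \cite{Dinuzzo,Chen}, which is also necessary
for kernels with nonnegative entries \cite{Survey}.

Bisiacco and Pillonetto showed that the simple test is not necessary in general,
first in discrete time \cite{BP} and then in continuous time \cite{BPMercer}.
Subsequent work has studied stability through traces and Mercer expansions
\cite{BPFound}, sample paths \cite{Khosravi,PB} and Sobolev spaces \cite{Fang}.
The counterexample in \cite{BP} is made of blocks of growing rank. Most kernels
used in identification are instead covariances of state-space models of fixed
dimension, possibly time-varying and oscillating \cite{Chen,ChenAndersen}. One is
led to ask whether the test can fail for any model of this kind.

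This is the quadratic case of a question on nonlinear systems. Stability of $K$
means that the form $u^\top Ku$ is bounded on bounded inputs. So \cite{BP} also
exhibits a stable Volterra system of degree two whose kernel is not absolutely
summable. Bounded forms with non-summable coefficients exist in every degree
$d\ge2$ \cite{BH}. Moreover, the Bohr radius in $n$ variables, i.e.\ the amplitude
up to which a bound for a power series on the unit polydisc also bounds its
absolute series, tends to zero like $\sqrt{(\log n)/n}$ \cite{BK,DFOOS,BPS}. Yet
the analytic theory of Volterra series takes absolute convergence as its starting
assumption \cite{BCD}.

We prove that none of these phenomena occurs with a finite-dimensional state. If
$P$ is the term of degree $d$ in the Volterra series of any smooth system with $r$
states, at any instant, then
\begin{equation}\label{intro}
\sum|\text{coefficients of }P|\ \le\ \gamma_r^{\,d}\max_{-1\le u_k\le1}|P(u)|,
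\qquad \gamma_r=e^{C\log^2(r+1)},
\end{equation}
with $C$ an absolute constant. The system may be nonlinear and may vary
arbitrarily in time. No bound on its derivatives and no form of internal stability
is assumed.

The closest earlier result we know is that of Boyd and Doyle \cite{BD}: for a
linear time-invariant system with $r$ states, the $\ell_1$ norm of the impulse
response is at most $2r+1$ times the $H_\infty$ norm. Convergence bounds for
Volterra series, such as \cite{HL}, start from estimates on the state equations
and not from input-output behavior. Coefficient sums have also been bounded for
read-once branching programs \cite{CHRT,LPV}. There the transitions are Boolean,
and the bounds either grow with the horizon or require regular programs.

Section~\ref{S2} formulates the problem. Section~\ref{S3} shows that a matrix of
low rank has few active scales, and Section~\ref{S4} uses this to localize the
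coefficients of a polynomial on disjoint time intervals. Section~\ref{S5}
introduces a class of polynomials preserved by this localization, for which
Section~\ref{S6} obtains and solves a recursion in the degree. Inequality
\eqref{intro} and its consequences are proved in Section~\ref{S7}. Two
counterexamples in Section~\ref{S8} mark the limits of the results.

\section{Problem statement}\label{S2}

We view a kernel on $\mathbb N$ as an infinite real matrix and put
\[
\|K\|_1=\sum_{i,j}|K_{ij}|,\qquad
\|K\|_{\infty,1}=\sup_{\|u\|_\infty\le1}\|Ku\|_1 .
\]

\begin{theorem}[RKHS stability \cite{Carmeli,ChenPil}]\label{known}
The RKHS induced by $K$ is contained in $\ell_1$ if and only if $K$ defines a
bounded operator from $\ell_\infty$ into $\ell_1$.
\end{theorem}

Since $\|K\|_{\infty,1}\le\|K\|_1$, absolute summability implies stability. We say
that $K$ has \emph{order at most $r$} if
\[
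\operatorname{rank}\,[K_{ij}]_{i>t,\ j\le t}\le r\qquad\text{for every }t .
\]
This holds for the output covariance of any time-varying linear model with $r$
states driven by white noise. Semiseparable kernels and banded kernels have finite
order.

By a \emph{system with $r$ states} we mean a recursion
\begin{equation}\label{sys}
x_k=F_k(x_{k-1},u_k),\qquad y_k=h_k(x_k),\qquad x_k\in\R^r,\quad u_k,y_k\in\R,
\end{equation}
where $x_0$ is fixed and the maps $F_k,h_k$ are $C^\infty$ near the trajectory
produced by the zero input. The Taylor series of $y_n$ at $u=0$ is the Volterra
series of the system. Its homogeneous term of degree $d$ is
\[
P_{n,d}(u)=\sum_{1\le k_1\le\dots\le k_d\le n}
g_d(n;k_1,\dots,k_d)\,u_{k_1}\cdots u_{k_d},
\]
and $g_d$ is the Volterra kernel of degree $d$. For any polynomial $P$, let
$\|P\|_1$ be the sum of the moduli of its coefficients, and let
\[
\|P\|_{\R}=\max_{u_k\in[-1,1]}|P(u)|,\qquad
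\|P\|_\infty=\max_{u_k\in\mathbb C,\ |u_k|\le1}|P(u)| .
\]
If $P$ is homogeneous of degree $d$, then
\begin{equation}\label{realcomplex}
\|P\|_{\R}\le\|P\|_\infty\le2^d\|P\|_{\R}.
\end{equation}
Indeed, take $|z_k|=1$ and $u_k=\operatorname{Re}(e^{i\theta}z_k)$. The $d$-th
Fourier coefficient of $\theta\mapsto P(u)$ is then $2^{-d}P(z)$.

The next lemma links the two settings.

\begin{lemma}\label{quad}
If $K$ has order at most $r$, then for each $n$ the form
$\sum_{i,j\le n}K_{ij}u_iu_j$ is the output $y_n$ of a system with $r+1$ states.
\end{lemma}

\begin{proof}
The vector $\xi_k=(\sum_{j\le k}K_{ij}u_j)_{k<i\le n}$ ranges in a space of
dimension at most $r$. It is a linear function of $(\xi_{k-1},u_k)$. Take as state
its coordinates in that space, together with
$\eta_k=\eta_{k-1}+K_{kk}u_k^2+2u_k(\xi_{k-1})_k$, where $\eta_0=0$. The form
equals $\eta_n$.
\end{proof}

One always has $\|P\|_\R\le\|P\|_1$. Our problem is to reverse this inequality for
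$P=P_{n,d}$, with a constant independent of $n$ and of the system.

\begin{remark}
There are two obstacles. A finite state gives low rank across each single instant,
but repeatedly halving the horizon to exploit this costs factors $\log n$.
Furthermore, for a nonlinear system these ranks grow like $d^{\,r}$. Paying for
one rank at each of the $d$ indices gives a constant that grows faster than any
exponential in $d$, and this says nothing about the whole series.
Sections~\ref{S3}--\ref{S4} remove the first obstacle and
Sections~\ref{S5}--\ref{S6} the second.
\end{remark}

\section{Some properties of finite-dimensional spaces and low-rank matrices}
\label{S3}

In Sections~\ref{S3}--\ref{S6} all spaces are complex. John's theorem states that
a normed space of dimension $R$ carries a Hilbert norm $|\cdot|$ with
$|f|\le\|f\|\le\sqrt R\,|f|$, see e.g.\ \cite{DJT}. Call a basis $(f_e)$, with
coordinate functionals $(\psi_e)$, \emph{good} for a norm if
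\begin{equation}\label{good}
|\psi_e(f)|\,\|f_e\|\le\sqrt R\,\|f\|\qquad\text{for all $e$ and $f$}.
\end{equation}

\begin{lemma}\label{bases}
In a space of finite dimension the following hold.
\begin{itemize}
\item[(a)] Given two norms, some basis is good for both.
\item[(b)] Given a norm and an increasing chain of subspaces, some good basis
contains a basis of each subspace of the chain.
\end{itemize}
\end{lemma}

\begin{proof}
A basis that is orthogonal for John's Hilbert norm is good. For (a), diagonalize
the two Hilbert norms simultaneously. For (b), apply the Gram--Schmidt procedure
along the chain.
\end{proof}

Let $H$ be a finite matrix with absolute row sums $\omega_a=\sum_b|H_{ab}|$ and
absolute column sums $\omega'_b=\sum_a|H_{ab}|$. For $s>0$ put
\[
\kappa(s)=\frac1s\max\Big\{\sum_{a\in A,\,b\in B}|H_{ab}|\ :\
\sum_{a\in A}\omega_a\le s,\ \ \sum_{b\in B}\omega'_b\le s\Big\}.
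\]
This measures how strongly a set of rows and a set of columns of weight $s$ can
interact. If the rank is low, a strong interaction is possible only at a few
scales, whatever the size of $H$.

\begin{lemma}\label{scales}
If $\operatorname{rank}H\le R$, then
$\sum_{l\in\mathbb Z}\sqrt{\kappa(2^l)}\le7R^{5/4}$.
\end{lemma}

\begin{proof}
Delete the null rows and columns and let $G(a,b)=H_{ab}/(\omega_a\omega'_b)$. For
functions of $a$ use the norms $\|f\|_1=\sum_a\omega_a|f(a)|$ and
$\|f\|_\infty=\max_a|f(a)|$. For functions of $b$ do the same with the weights
$\omega'_b$. By Lemma~\ref{bases}(a), the column space of $G$ has a basis $(f_e)$
that is good for both norms. Then
\[
G(a,b)=\sum_ef_e(a)g_e(b),\qquad g_e(b)=\psi_e\big(G(\cdot,b)\big).
\]
Each column satisfies $\|G(\cdot,b)\|_1=1$, so \eqref{good} gives
$\|f_e\|_1\|g_e\|_\infty\le\sqrt R$. Next, if $|\sigma_b|=1$, the function
$f=\sum_b\sigma_b\omega'_bG(\cdot,b)$ has $\|f\|_\infty\le1$. A suitable choice of
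the $\sigma_b$ makes $\psi_e(f)=\|g_e\|_1$, so
$\|f_e\|_\infty\|g_e\|_1\le\sqrt R$.

Put $\alpha_e=\|f_e\|_\infty\|g_e\|_\infty$ and $\beta_e=\|f_e\|_1\|g_e\|_1$. We
have shown that $\alpha_e\beta_e\le R$. For $A,B$ of weight at most $s$,
\[
\sum_{A\times B}|H_{ab}|\le\sum_e\Big(\sum_A\omega_a|f_e(a)|\Big)
\Big(\sum_B\omega'_b|g_e(b)|\Big)\le\sum_e\min(s^2\alpha_e,\beta_e).
\]
Hence $\sqrt{\kappa(s)}\le\sum_e\min(s\alpha_e,\beta_e/s)^{1/2}$. For fixed $e$,
the sum over $s=2^l$ splits into two geometric series of ratio $2^{-1/2}$, each
with largest term at most $(\alpha_e\beta_e)^{1/4}$. It is therefore at most
$7R^{1/4}$, and there are at most $R$ indices $e$.
\end{proof}

\section{Localization of the coefficients on disjoint intervals}\label{S4}

Let $\V$ be a finite, totally ordered set of variables. Each variable is either an
\emph{input} or a \emph{mark}. Marks will serve to handle many polynomials at
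once. Fix $\varepsilon\in\{0,1\}$ and an integer $m$ with $m+\varepsilon\ge2$, and
consider
\[
P=\sum_{S\subset\V}c_S\prod_{v\in S}v ,
\]
where $c_S=0$ unless $S$ consists of $m$ inputs and $\varepsilon$ marks. We use
the following terms.
\begin{itemize}
\item The \emph{mass} of a family of sets $S$ is the sum of their $|c_S|$.
\item $P$ has \emph{cut rank at most $R$} if, for each division of $\V$ into an
initial and a final segment, the matrix $[c_{S'\cup S''}]$ has rank at most $R$.
Here $S'$ and $S''$ run over the subsets of the two segments.
\item The \emph{pivot} of $S$ is its mark if $\varepsilon=1$, and its
$\lceil m/2\rceil$-th element if $\varepsilon=0$.
\item A \emph{cell} is an interval $J$ of $\V$, divided into three consecutive and
possibly empty intervals $J_1,J_2,J_3$.
\item $S$ \emph{fits} the cell $J$ if its pivot is in $J_2$, more than $m/2$ of
its inputs are in $J$, and at most $m/2$ of its inputs are in $J_2$.
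\end{itemize}
A set cannot fit two disjoint cells. The essential feature of the next bound is
that the size of $\V$ does not appear in it.

\begin{lemma}\label{local}
Let $\|P\|_1=1$ and let $P$ have cut rank at most $R$. There are pairwise disjoint
cells such that the sets fitting one of them have mass at least
$10^{-6}m^{-3}R^{-5/2}$.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest mass obtainable from disjoint cells. Only sets with
$c_S\ne0$ are considered below.

\emph{Step 1: a change of time.} Give $v\in\V$ the weight
$w_v=\sum_{S\ni v}|c_S|$. The weights add up to $m+\varepsilon\le2m$. Starting
from $0$, lay down consecutive real intervals $I_v$ of length $w_v$, in the order
of $\V$. The midpoint $p_v$ of $I_v$ is the \emph{position} of $v$. The elements
of a set $S$ have distinct positions.

Let $p$ be the position of the pivot of $S$. Let $\rho$ be the least number such
that more than $m/2$ inputs of $S$ have position in $[p-\rho,p+\rho]$. Then
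$\rho>0$, and some input of $S$ is at distance exactly $\rho$ from $p$. Between
this input and the pivot there are at most $m$ gaps, a gap being the open interval
between the positions of two consecutive elements of $S$. Choose a longest one and
call it $G(S)$. Let $s(S)$ be the integer power of two with
$s(S)/2<\rho\le s(S)$. Then
\begin{equation}\label{gap}
\frac{s(S)}{2m}\le|G(S)|\le s(S).
\end{equation}
For $x\in[0,2m]$ and $s$ an integer power of two, let $\mu_s(x)$ be the mass of
the sets with $s(S)=s$ and $x\in G(S)$. By \eqref{gap},
\begin{equation}\label{lower}
\int_0^{2m}\sum_s\frac{\mu_s(x)}s\,dx\ge\frac1{2m}.
\end{equation}

\emph{Step 2: few scales at each point.} Fix $x$ and let $H=[c_{S'\cup S''}]$ be
the matrix associated with the initial segment $\{v:p_v<x\}$. Let $\V_s$ consist
of the $v$ with $I_v\subset[x-2s,x+2s]$. Its total weight is at most $4s$. Hence
the rows $S'$ that meet $\V_s$ have total absolute sum at most $4s$, and so do the
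columns $S''$ that meet $\V_s$.

Suppose that $S$ is counted in $\mu_s(x)$, and write $G(S)=(p_v,p_{v'})$. Then
$w_v+w_{v'}\le2(p_{v'}-p_v)\le2s$, so both $v$ and $v'$ belong to $\V_s$. Thus
$c_S$ lies in one of those rows and in one of those columns. It follows that
$\mu_s(x)\le4s\,\kappa(4s)$, and Lemma~\ref{scales} gives
\[
\sum_s\sqrt{\mu_s(x)/s}\le14R^{5/4}.
\]
Put $\varphi(x)=\max_s\mu_s(x)/s$. Then
$\sum_s\mu_s(x)/s\le14R^{5/4}\sqrt{\varphi(x)}$, and \eqref{lower} yields
\begin{equation}\label{phi}
\int_0^{2m}\sqrt{\varphi(x)}\,dx\ge\frac1{28\,mR^{5/4}} .
\end{equation}

\emph{Step 3: selection of the cells.} If $S$ is counted in $\mu_s(x)$, then
$|p-x|<\rho\le s$, and so $[p-\rho,p+\rho]\subset(x-2s,x+2s)$. Divide $[x-s,x+s)$
into four half-open intervals of length $s/2$. The one containing $p$ lies inside
$(p-\rho,p+\rho)$. By minimality of $\rho$, it contains at most $m/2$ inputs of
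$S$. Take $J=\{v:|p_v-x|<2s\}$, and let $J_2$ consist of the variables with
position in one of the four intervals. For the best of the four choices, the sets
that fit $J$ have mass at least $\mu_s(x)/4$.

Now fix $\eta>0$. The set $\{\varphi>\eta\}$ is covered by intervals
$(x-2s,x+2s)$ with $\mu_s(x)>\eta s$, and only finitely many values of $s$ occur.
By Vitali's covering lemma, some disjoint subfamily has total length at least one
third of the measure $|\{\varphi>\eta\}|$. The corresponding cells are disjoint,
and an interval of length $4s$ contributes mass at least $\eta s/4$. Therefore
$|\{\varphi>\eta\}|\le48\delta/\eta$, and
\[
\int_0^{2m}\sqrt{\varphi(x)}\,dx\le
\int_0^\infty\min\Big(2m,\frac{48\delta}{y^2}\Big)dy=2\sqrt{96\,m\delta}.
\]
Comparison with \eqref{phi} gives $\delta\ge(384\cdot784\,m^3R^{5/2})^{-1}$, which
proves the lemma.
\end{proof}

\section{A class of polynomials closed under localization}\label{S5}

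Volterra coefficients are obtained by composing vector fields. Each field has many
Taylor coefficients, but a given composition can use only a limited number of
derivatives in total. We record this number by means of a second grading.

Let $\A=\bigoplus_{m,j\ge0}\A_{m,j}$ be an associative algebra with unit in
$\A_{0,0}$ and with $\A_{m,j}\A_{m',j'}\subset\A_{m+m',j+j'}$. Elements of
$\A_{m,j}$ are called homogeneous, of \emph{degree} $m$ and \emph{excess} $j$. Let
$N(m,j)$ be a finite function, nondecreasing in both arguments, such that
\begin{equation}\label{N}
N(m,j)\ge(m+1)(j+1),\qquad N(m,j)\ge\dim\A_{\le m,\le j},
\end{equation}
where $\A_{\le m,\le j}=\bigoplus_{m'\le m,\,j'\le j}\A_{m',j'}$. A multilinear
form on $\A$ has \emph{budget} $j$ if it vanishes whenever its arguments are
homogeneous with total excess larger than $j$.

Take a sequence $D_1,\dots,D_n$ in $\bigoplus_j\A_{1,j}$. For
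$S=\{k_1<\dots<k_m\}$ write $D_S=D_{k_1}\cdots D_{k_m}$ and
$u^S=u_{k_1}\cdots u_{k_m}$, with $D_\emptyset=1$. For $0\le t\le n$ define
\begin{align*}
E(m,j)&=\Big\{\sum_{|S|=m}\lambda(D_S)\,u^S\ :\
\lambda\text{ linear with budget }j\Big\},\\
E_t(m,j)&=\Big\{\sum_{|S|=m}\lambda\big(D_{S\cap[1,t]},D_{S\cap(t,n]}\big)\,u^S\ :\
\lambda\text{ bilinear with budget }j\Big\}.
\end{align*}
These spaces increase with $j$. Their dimensions are at most $N(m,j)$ and
$N(m,j)^2$, respectively.

A polynomial of \emph{type} $(0,m,j)$ is an element of $E(m,j)$. A polynomial of
type $(1,m,j)$ is a finite sum
\begin{equation}\label{marked}
P=\sum_iz_iP_i(u),\qquad P_i\in E_{t_i}(m,j),
\end{equation}
where the $z_i$ are new variables. These are the marks. We place $z_i$ after
$u_1,\dots,u_{t_i}$ and before the remaining inputs, breaking ties arbitrarily.
For \eqref{marked} one has
\[
\|P\|_1=\sum_i\|P_i\|_1,\qquad \|P\|_\infty=\max_{|u_k|\le1}\sum_i|P_i(u)|.
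\]
Let $\Gamma_\varepsilon(m,j)$ be the least constant in $[1,\infty]$ such that
\[
\|P\|_1\le\Gamma_\varepsilon(m,j)\,\|P\|_\infty
\]
for all $n$, all sequences $(D_k)$ and all nonzero $P$ of type
$(\varepsilon,m,j)$. For constants and linear forms the two norms agree, so
\begin{equation}\label{base}
\Gamma_\varepsilon(m,j)=1\qquad\text{if }m+\varepsilon\le1 .
\end{equation}

\begin{lemma}\label{rank}
A polynomial of type $(\varepsilon,m,j)$ has cut rank at most $2N(m,j)$.
\end{lemma}

\begin{proof}
Associate with a column $S''$ the component of $D_{S''}$ in $\A_{\le m,\le j}$ if
$S''$ has no mark, and the zero vector otherwise. For $\varepsilon=0$, each row of
$[c_{S'\cup S''}]$ is a linear function of this vector: one takes its part of the
degree complementary to that of $S'$, multiplies it on the left by $D_{S'}$ and
applies $\lambda$. So the rank is at most $N(m,j)$.

For $\varepsilon=1$, write the matrix as a sum of two, according to whether the
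mark lies in $S'$ or in $S''$. In the first, $D_{S''}$ enters as a right factor of
the second argument of the bilinear form, and the same reasoning applies. For the
second, exchange rows and columns.
\end{proof}

The next lemma replaces the maximum over the inputs by an average. For
$\varepsilon=1$, a single random input serves all the instants $t$. The separation
argument is the one used for Pietsch's domination theorem \cite{DJT}.

\begin{lemma}\label{random}
Fix $(D_k)$ and suppose that $\Gamma_\varepsilon(m,j)<\infty$. There is a
probability measure $\pi$ on the closed unit polydisc such that, for every
$a\le j$,
\begin{equation}\label{avg}
\|P\|_1\le N(m,j)\,\Gamma_\varepsilon(m,a)\int|P|\,d\pi .
\end{equation}
This holds for all $P\in E(m,a)$ if $\varepsilon=0$, and for all
$P\in\bigcup_tE_t(m,a)$ if $\varepsilon=1$.
\end{lemma}

\begin{proof}
Let $\varepsilon=0$. We may assume that $E(m,j)$ is nonzero, with basis
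$f_1,\dots,f_L$. Choose points $u^{(1)},\dots,u^{(L)}$ of the polydisc maximizing
$|\det[f_e(u^{(l)})]|$. Cramer's rule gives $\|P\|_\infty\le\sum_l|P(u^{(l)})|$ on
$E(m,j)$. Since $L\le N(m,j)$, the uniform measure on these points satisfies
\eqref{avg}.

Let $\varepsilon=1$ and fix $a\le j$. The finite sums
\[
u\mapsto\sum_i\big(\Gamma_1(m,a)|P_i(u)|-\|P_i\|_1\big),\qquad
P_i\in\bigcup_tE_t(m,a),
\]
form a convex cone of continuous real functions on the polydisc. By definition of
$\Gamma_1$, this cone does not meet the open convex cone of strictly negative
functions. The Hahn--Banach and Riesz theorems provide a probability measure
$\pi_a$ for which all these sums have nonnegative integral. Take
$\pi=(\pi_0+\dots+\pi_j)/(j+1)$ and recall that $j+1\le N(m,j)$.
\end{proof}

\section{Problem reduction to lower degrees}\label{S6}

We now split a polynomial into four factors that share both its degree and its
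budget. Keeping at most one mark in each factor is an idea borrowed from Brent's
balancing of arithmetic expressions \cite{Brent}. The sharing of the budget
follows the pattern of Smolyak's sparse tensor products \cite{Smolyak}.

\begin{lemma}\label{recursion}
If $m+\varepsilon\ge2$, then
\begin{equation}\label{rec}
\Gamma_\varepsilon(m,j)\le N(m,j)^{50}\,\max\
\Gamma_1(m_0,j_0)\,\Gamma_0(m_1,j_1)\,\Gamma_\varepsilon(m_2,j_2)\,
\Gamma_0(m_3,j_3).
\end{equation}
The maximum is over nonnegative integers with $\sum_lm_l=m$, $\sum_lj_l\le j$ and
$m_0,m_2\le m/2$. If $\varepsilon=0$, it is also required that $m_1,m_3\le m/2$.
\end{lemma}

\begin{proof}
Write $N=N(m,j)$ and let $\Pi$ be the maximum in \eqref{rec}, which we may assume
finite. Let $P$ have type $(\varepsilon,m,j)$ and $\|P\|_1=1$.

\emph{Step 1: a large part of $P$.} Lemmas~\ref{local} and~\ref{rank} give
disjoint cells that are fitted by sets of total mass at least
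$\delta=10^{-6}m^{-3}(2N)^{-5/2}$. Classify these sets by the numbers
$m_1,m_2,m_3$ of their inputs in the three parts of the cell they fit. Some class
has mass at least $\delta/(m+1)^3$. Fix it and put $m_0=m-m_1-m_2-m_3$. The
definition of fitting gives $m_0<m/2$ and $m_2\le m/2$. If $\varepsilon=0$, the
$\lceil m/2\rceil$-th input is in $J_2$, so $m_1,m_3\le m/2$ as well.

Keep each cell independently with probability $1/(m+1)$. A set of the chosen class
meets at most $m$ cells besides its own. With probability at least $1/(e(m+1))$,
its own cell is kept and all these others are discarded. Fix an outcome for which
the sets with this property have at least their expected mass. From now on only
the kept cells are considered, and $O$ denotes the set of inputs outside all of
them.

For each cell $J$, let $Q_J$ be the sum of the terms of $P$ that have exactly
$m_0$ inputs in $O$, exactly $m_l$ inputs in $J_l$ for $l=1,2,3$ and, if
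$\varepsilon=1$, their mark in $J_2$. Then $Q=\sum_JQ_J$ satisfies
\begin{equation}\label{Qlarge}
\|Q\|_1\ge\frac{\delta}{e(m+1)^4}.
\end{equation}

\emph{Step 2: $Q$ is no larger than $P$.} Set to zero the marks that lie in no
$J_2$. Independently for each cell $J$, draw $(\zeta_1,\dots,\zeta_4)$ from the
Haar measure of the compact group
\[
\{\zeta\in\mathbb C^4:\ |\zeta_l|=1,\ \
\zeta_1^{m_1}\zeta_2^{m_2}\zeta_3^{m_3}\zeta_4^{\varepsilon}=1\}.
\]
Multiply the inputs in $J_l$ by $\zeta_l$ and the marks in $J_2$ by $\zeta_4$.
Taking the expectation retains precisely the monomials whose four counts, in every
cell, form an integer multiple of $(m_1,m_2,m_3,\varepsilon)$. Next, multiply the
inputs in $O$ by a common uniform phase $\zeta_0$ and average against
$\zeta_0^{-m_0}$. The remaining monomials have $m_0$ inputs in $O$, hence
$m_1+m_2+m_3>0$ inputs in the cells. So the multiple is one in a single cell and
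zero in all the others. The result of these operations is therefore $Q$, and none
of them increases $\|\cdot\|_\infty$.

If $\varepsilon=1$, write $Q=\sum_iz_iQ_i(u)$. If $\varepsilon=0$, let the $Q_i$
be the polynomials $Q_J$. In both cases
\begin{equation}\label{Qsmall}
\sum_i\|Q_i\|_1=\|Q\|_1,\qquad
\max_{|u_k|\le1}\sum_i|Q_i(u)|=\|Q\|_\infty\le\|P\|_\infty .
\end{equation}
For $\varepsilon=0$ the second equality holds because a common rotation of the
inputs in $J$ changes the phase of $Q_J$ at will and leaves the other summands
unchanged.

\emph{Step 3: each $Q_i$ is a sum of products.} Fix $i$ and let $J$ be the
corresponding cell. For $a\le j$, define four spaces of polynomials in disjoint
sets of inputs:
\begin{itemize}
\item $E^0(a)$ is $E_t(m_0,a)$ for the sequence $(D_k)_{k\in O}$, cut at the place
of $J$;
\item $E^1(a)$ and $E^3(a)$ are $E(m_1,a)$ and $E(m_3,a)$ for the sequences on
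$J_1$ and $J_3$;
\item $E^2(a)$ refers to the sequence on $J_2$. It is $E(m_2,a)$ if
$\varepsilon=0$, and $E_t(m_2,a)$, cut at the place of $z_i$, if $\varepsilon=1$.
\end{itemize}
We claim that
\begin{equation}\label{tensor}
Q_i\in\sum_{j_0+j_1+j_2+j_3\le j}
E^0(j_0)\otimes E^1(j_1)\otimes E^2(j_2)\otimes E^3(j_3).
\end{equation}
Let $\varepsilon=1$. The inputs of a monomial of $Q_i$ split, in increasing order,
into sets $S_0',S_1,S_2',S_2'',S_3,S_0''$. Here $S_0',S_0''\subset O$ are separated
by $J$, and $S_2',S_2''\subset J_2$ are separated by $z_i$. If $\lambda_i$ is the
form defining $P_i$, the coefficient of this monomial is
\[
\lambda_i\big(D_{S_0'}D_{S_1}D_{S_2'},\ D_{S_2''}D_{S_3}D_{S_0''}\big).
\]
Since excesses add under multiplication, this is a form with budget $j$ in six
arguments. Expand it in a homogeneous basis of $\A_{\le m,\le j}$. It becomes a
combination of products of six coordinate functionals whose excesses add up to at
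most $j$. Grouping the first functional with the sixth, and the third with the
fourth, gives \eqref{tensor}. For $\varepsilon=0$ the coefficient is
$\lambda(D_{S_0'}D_{S_1}D_{S_2}D_{S_3}D_{S_0''})$, and one groups only the first
functional with the last.

\emph{Step 4: the estimate.} Apply Lemma~\ref{random}, with budget $j$ and with
the types and degrees just listed, to $O$ and to the three parts of every cell.
Let $\pi$ be the product of all the resulting measures. It does not depend on $i$,
because the lemma provides one measure for all the cuts.

Fix $i$ again. By \eqref{avg}, the $L^1(\pi)$ seminorm is a norm on each $E^l(j)$,
a space of dimension at most $N^2$. Lemma~\ref{bases}(b) gives a basis of unit
vectors for this norm, adapted to the chain $E^l(0)\subset\dots\subset E^l(j)$,
with coordinate functionals of norm at most $N$. By the Hahn--Banach theorem, each
of these functionals is integration against a function of the relevant inputs that
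is bounded by $N$. Call \emph{level} of a basis vector the least $a$ for which it
belongs to $E^l(a)$.

Expand $Q_i$ in the product basis, which has at most $N^8$ elements. Each
coefficient is the integral of $Q_i$ against a product of four such functions, so
its modulus is at most $N^4\int|Q_i|\,d\pi$. By \eqref{tensor}, only products whose
levels add up to at most $j$ can occur. By \eqref{avg}, the coefficient norm
$\|\cdot\|_1$ of each such product is at most $N^4\Pi$. Thus
\[
\|Q_i\|_1\le N^{16}\,\Pi\int|Q_i|\,d\pi .
\]
Summing over $i$ and using \eqref{Qlarge} and \eqref{Qsmall}, we find
\[
1\le10^6e\,m^3(m+1)^4(2N)^{5/2}N^{16}\,\Pi\,\|P\|_\infty
\le N^{50}\,\Pi\,\|P\|_\infty ,
\]
where the last step uses $N\ge m+1\ge2$.
\end{proof}

The factor $N^{50}$ is large only when the degree or the budget is large. In the
iteration of \eqref{rec} this happens rarely enough to give an exponential bound.

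\begin{lemma}\label{solve}
Suppose that $N(m,j)=\binom{m+q}q\binom{j+q}q$ for an integer $q\ge1$. Then, with
$C_0$ an absolute constant,
\[
\log\Gamma_0(d,d)\le C_0\,d\,\log(1+q)\,\log\big(1+\min(q,d)\big).
\]
\end{lemma}

\begin{proof}
Build a tree of types with root $(0,d,d)$. A node $(\varepsilon,m,j)$ with
$m+\varepsilon\le1$ is a leaf. Any other node has as children four types attaining
the maximum in \eqref{rec}. A child has at most half the degree of its parent,
unless the parent has $\varepsilon=1$ and the child has $\varepsilon=0$. So the
degree is at least halved every two generations, and the tree is finite. By
\eqref{base} and \eqref{rec},
\[
\log\Gamma_0(d,d)\le50\sum_{\text{internal nodes}}\log N(m,j).
\]
Let $T_h$ be the set of internal nodes with $2^h\le m<2^{h+1}$, for
$0\le h\le\log_2d$. A branch meets $T_h$ at most twice, so $T_h$ is a union of two
antichains. On an antichain, both the degrees and the budgets add up to at most
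$d$. Hence
\begin{equation}\label{count}
\sum_{T_h}(m+j)\le4d,\qquad |T_h|\le2^{1-h}d .
\end{equation}
For every $y>0$, the binomial theorem gives $\binom{m+q}q\le(1+y)^m(1+1/y)^q$.
Choosing $y=y_h=2^{-h}q$ and using \eqref{count}, we obtain
\[
\sum_{T_h}\log N(m,j)\le4d\,\big[\log(1+y_h)+y_h\log(1+1/y_h)\big].
\]
At most $1+\log_2\min(q,d)$ indices have $y_h\ge1$, and for them the bracket is at
most $\log(1+q)+1$. For the other indices it is at most $2\sqrt{y_h}$, and these
terms add up to less than $7$.
\end{proof}

\section{Kernel absolute summability is necessary for stability}\label{S7}

It remains to place the Volterra terms of \eqref{sys} in the class of
Section~\ref{S5}. This gives the main result of the paper.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every system with $r$ states and
all $n,d\ge1$,
\begin{equation}\label{mainineq}
\|P_{n,d}\|_1\le(r+1)^{C\,d\,\log(1+\min(r,d))}\,\|P_{n,d}\|_\R .
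\end{equation}
In particular $\|P_{n,d}\|_1\le\gamma_r^{\,d}\,\|P_{n,d}\|_\R$, with
$\gamma_r=e^{C\log^2(r+1)}$.
\end{theorem}

\begin{proof}
Write $P=P_{n,d}$. By \eqref{realcomplex}, it is enough to prove the bound with
$\|P\|_\infty$ on the right.

\emph{Step 1: removal of repeated inputs.} Replace each $u_k$ by the mean of $L$
new inputs, supplied one at a time. One additional state accumulates their sum. It
is reset when the last of them arrives and $F_k$ is applied. This substitution
changes neither $\|P\|_1$ nor $\|P\|_\infty$. The new monomials that contain a
repeated variable have absolute coefficient sum at most $(d^2/L)\|P\|_1$. Hence
the multilinear part $\widetilde P$ of the new polynomial satisfies
\[
\|\widetilde P\|_1\ge(1-d^2/L)\|P\|_1,\qquad
\|\widetilde P\|_\infty\le\|P\|_\infty+(d^2/L)\|P\|_1 .
\]
Letting $L\to\infty$, we see that it suffices to treat the multilinear part
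$\sum_{|S|=d}c_Su^S$ of $P_{n,d}$ for all systems with $\nu=r+1$ states and all
horizons.

\emph{Step 2: removal of the drift.} Translate the states so that the zero input
gives $x_k=0$. We may assume that each $F_k(\cdot,0)$ is a local diffeomorphism.
Indeed, this is true after replacing $F_k(x,u)$ by $F_k(x,u)+\eta x$ for all small
$\eta\ne0$, and the $c_S$ are continuous in $\eta$. Let $\Phi_0$ be the identity
and put
\[
\Phi_k=F_k(\cdot,0)\circ\Phi_{k-1},\qquad
G_k(x,u)=\Phi_k^{-1}\big(F_k(\Phi_{k-1}(x),u)\big),\qquad h=h_n\circ\Phi_n .
\]
The maps $G_k$ and $h$ produce the same $y_n$ near $u=0$, and $G_k(x,0)=x$. Let
$X_k$ be the vector field $\partial_uG_k(x,0)$, seen as a first-order differential
operator. For $S=\{k_1<\dots<k_d\}$, set the inputs outside $S$ to zero and
differentiate in $u_{k_d},\dots,u_{k_1}$ in turn. This gives
\begin{equation}\label{lie}
c_S=(X_{k_1}\cdots X_{k_d}h)(0),
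\end{equation}
a discrete form of the classical expression of Volterra kernels \cite{LK}. Only
finitely many derivatives at $0$ are involved, so the $X_k$ may be taken to have
polynomial coefficients.

\emph{Step 3: the algebra.} Let $\tau$ be a central indeterminate. Let $\A$ be the
span of the operators
\[
\tau^mx^\alpha\partial^\beta,\qquad \alpha,\beta\in\mathbb Z_{\ge0}^\nu,\quad
|\beta|\le m .
\]
Assign to such an operator the degree $m$ and the excess $m+|\alpha|-|\beta|\ge0$.
By the Leibniz rule, $x^\alpha\partial^\beta x^{\alpha'}\partial^{\beta'}$ is a
combination of the operators
$x^{\alpha+\alpha'-\sigma}\partial^{\beta+\beta'-\sigma}$. Thus $\A$ is an algebra
in which both degree and excess add.

A basis element of $\A_{\le m,\le j}$ of degree $m'$ has $|\alpha|\le j$, and the
$\nu+1$ entries of $(\beta,m'-|\beta|)$ add up to at most $m$. So \eqref{N} holds
with
\[
N(m,j)=\binom{m+q}q\binom{j+q}q,\qquad q=\nu+1=r+2 .
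\]
Put $D_k=\tau X_k$. Define $\lambda(\tau^mx^\alpha\partial^\beta)$ as
$(x^\alpha\partial^\beta h)(0)$ if $m=d$, and as zero otherwise. If $m=d$ and the
excess is larger than $d$, then $\alpha\ne0$ and this value is zero. Hence
$\lambda$ has budget $d$. By \eqref{lie} we have $c_S=\lambda(D_S)$, so
$\sum_Sc_Su^S$ has type $(0,d,d)$. Lemma~\ref{solve} completes the proof.
\end{proof}

The case $d=2$ answers the question on RKHSs.

\begin{corollary}\label{rkhs}
A positive semidefinite kernel of finite order is stable if and only if it is
absolutely summable. If the order is at most $r$, then
\[
\|K\|_{\infty,1}\le\|K\|_1\le(r+2)^{C_1}\|K\|_{\infty,1},
\]
with $C_1$ an absolute constant.
\end{corollary}

\begin{proof}
The form $P$ of Lemma~\ref{quad} has $\|P\|_1=\sum_{i,j\le n}|K_{ij}|$ and
$\|P\|_\R\le\|K\|_{\infty,1}$. Apply \eqref{mainineq} with $d=2$, let
$n\to\infty$, and use Theorem~\ref{known}.
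\end{proof}

The counterexample in \cite{BP} comes from the fact that the least ratio
$\|M\|_{\infty,1}/\|M\|_1$ over positive semidefinite $k\times k$ matrices tends to
zero. Over matrices of order at most $r$, this ratio stays above $(r+2)^{-C_1}$
for all $k$.

We turn to higher degrees. A system is BIBO stable if $y_n$ is bounded uniformly
in $n$ and over each bounded set of real inputs in $\ell_\infty$. Part (b) below
concerns RKHSs whose elements are nonlinear systems, in the spirit of \cite{Pil}.
It applies e.g.\ to $(1+u^\top Kv)^p$ with $K$ of finite order.

\begin{corollary}\label{poly}
Let $r$ and $d$ be finite.
\begin{itemize}
\item[(a)] Suppose that all the outputs of a system with $r$ states are
polynomials of degree at most $d$ in the inputs. The system is BIBO stable if and
only if $\sup_n\|P_{n,l}\|_1<\infty$ for $l=0,\dots,d$.
\item[(b)] Let $\mathcal K(u,v)$ be a positive semidefinite kernel on the finitely
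supported real sequences. Suppose that, for each $n$, its restriction to sequences
supported in $[1,n]$ is a polynomial of degree at most $d$, computed by a system
with $r$ states from $u_1,v_1,\dots,u_n,v_n$. All the elements of its RKHS are
bounded on $\ell_\infty$-bounded sets if and only if the coefficients of
$\mathcal K$ are absolutely summable.
\end{itemize}
\end{corollary}

\begin{proof}
Let $Y$ be a polynomial of degree at most $d$. Interpolation of $t\mapsto Y(tu)$
at $d+1$ points of $[-1,1]$ bounds each homogeneous part of $Y$ by $c_d\|Y\|_\R$
on the real cube, with $c_d$ depending only on $d$. Theorem~\ref{main} then gives
the necessity in (a). The sufficiency is immediate.

In (b), suppose that all the elements are bounded on the unit ball. The uniform
boundedness principle shows that $\mathcal K(u,u)$ is bounded there, and hence so
is $|\mathcal K(u,v)|$. The argument for (a) now applies. The converse follows
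from $|f(u)|^2\le\|f\|^2\mathcal K(u,u)$.
\end{proof}

Since the constant in Theorem~\ref{main} is only exponential in $d$, infinite
series can be treated too.

\begin{corollary}\label{bohr}
Consider a system with $r$ states, and let $a,M>0$.
\begin{itemize}
\item[(a)] If $a^d\|P_{n,d}\|_\R\le M$ for all $n$ and $d$, then
$\sum_d\theta^d\sup_n\|P_{n,d}\|_1<\infty$ for $0\le\theta<a/\gamma_r$.
\item[(b)] If $y_n$ extends holomorphically to the polydisc $\{|u_k|<a\}$ with
$|y_n|\le M$, then
\[
\sum_{d\ge0}\|P_{n,d}\|_1\Big(\frac a{3\gamma_r}\Big)^d\le M .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{main} by summing a geometric series. For (b) we
use Wiener's inequality \cite{Bohr}: if $|\sum_db_d\zeta^d|\le1$ on the unit disc,
then $|b_d|\le1-|b_0|^2$ for $d\ge1$. Apply it to $\zeta\mapsto y_n(a\zeta u)/M$
with $|u_k|\le1$. Setting $b=|y_n(0)|/M$, we get
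$a^d\|P_{n,d}\|_\infty\le M(1-b^2)$ for $d\ge1$. By Theorem~\ref{main}, the series
is at most $M\big(b+(1-b^2)/2\big)\le M$.
\end{proof}

Thus, for finite-dimensional systems, the absolute convergence assumed in
\cite{BCD} holds near zero exactly when the outputs extend to uniformly bounded
holomorphic functions on some ball of complex inputs.

\begin{remark}\label{bilinear}
Consider a bilinear system $x_k=(A_k+u_kB_k)x_{k-1}$ with linear output. Its
outputs are already multilinear, and after removal of the drift each $c_S$ is a
linear function of an ordered product of $r\times r$ matrices. One can then take
for $\A$ the matrix polynomials in $\tau$, all of excess zero, with
$N(m,j)=r^2(m+1)(j+1)$. The tree in Lemma~\ref{solve} has root $(0,d,0)$, and
\eqref{count} gives $\log\Gamma_0(d,0)=O(d\log(r+1))$. For these systems
$\gamma_r$ can therefore be replaced by a fixed power of $r+1$.
\end{remark}

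\section{Two counterexamples}\label{S8}

The first example shows that exponential growth in $d$ is the correct behavior,
and that its base must depend on $r$. It uses all-pass filters with widely
separated poles, familiar from the comparison of peak and RMS gains \cite{BD}.

\begin{counterexample}
Let $r\ge3$ and $0<\gamma<2(r-2)$. The inequality
$\|P_{n,d}\|_1\le\gamma^d\|P_{n,d}\|_\R$ fails for some time-invariant system with
$r$ states and some $n,d$.
\end{counterexample}

\begin{proof}
Let $p=r-2$ and $L>0$. Put $a_i=\tanh((2i-1)L)$ and
\[
B(z)=\prod_{i=1}^p\frac{z-a_i}{1-a_iz},\qquad zB(z)=\sum_{k\ge1}b_kz^k .
\]
At $z=\tanh s$ the $i$-th factor equals $\tanh(s-(2i-1)L)$. So at
$s=0,2L,\dots,2pL$ the values of $B$ alternate in sign and have modulus at least
$(\tanh L)^p$. The sum $\sum_k|b_k|$ dominates the variation of $B$ on $[0,1]$.
Hence it is at least $2p(\tanh L)^p$, which exceeds $\gamma$ for large $L$.

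The filter with impulse response $(b_k)$ has $p+1$ states. Therefore
\[
w_k=u_k\Big(1+\sum_{l<k}b_{k-l}w_l\Big),\qquad y_n=\sum_{k\le n}w_k
\]
is a system with $r$ states. Let $T=[b_{k-l}]$ be the strictly lower triangular
$n\times n$ Toeplitz matrix of the filter, let $U=\operatorname{diag}(u_k)$, and
let $\mathbf 1$ be the vector of ones. Then
$P_{n,d}=\mathbf 1^\top(UT)^{d-1}U\mathbf 1$. Since $|B|=1$ on the unit circle,
$T$ is a contraction in the Euclidean norm, and $\|P_{n,d}\|_\R\le n$. On the
other hand, the coefficient of $u_{k_1}\cdots u_{k_d}$ with $k_1<\dots<k_d$ is
$\prod_{l<d}b_{k_{l+1}-k_l}$. Thus $\|P_{n,d}\|_1/n\to(\sum_k|b_k|)^{d-1}$ as
$n\to\infty$, and this limit exceeds $\gamma^d$ for large $d$.
\end{proof}

The second example explains why Corollary~\ref{poly} assumes a finite degree and
Corollary~\ref{bohr}(b) allows complex inputs.

\begin{counterexample}
A system with one state and an infinite Volterra series can be BIBO stable even
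though its first kernel is not absolutely summable.
\end{counterexample}

\begin{proof}
Take $x_0=0$, $x_k=x_{k-1}+u_k$ and $y_k=\sin x_k$. Then $|y_n|\le1$ for all real
inputs, while $\|P_{n,1}\|_1=n$.
\end{proof}

\section{Conclusions}

The equivalence between stability and absolute summability, disproved in \cite{BP}
for general kernels, holds for every kernel of finite order. Within this class, a
kernel that fails the summability test is unstable. This is the degree two case of
an inequality valid for the Volterra kernels of all smooth finite-dimensional
systems, with a constant that is independent of the horizon and exponential in the
degree. The best base of this exponential lies between $2r-4$ and
$e^{C\log^2(r+1)}$. It is at most polynomial in $r$ for bilinear systems, by
Remark~\ref{bilinear}. We do not know whether this remains true for all nonlinear
systems.

\end{document}
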